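# The Sets of Priors That Admit Two-Fund Separation

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

## Abstract

When the distribution of asset payoffs is known, the theorems of Ross and Chamberlain describe when all risk-averse investors hold the same risky portfolio. We answer the corresponding question for investors who maximize worst-case expected utility over a common set of distributions. The market has one period, a risk-free asset and no trading constraints. The set is arbitrary, apart from uniform integrability and a nondegeneracy condition, and separation is required at every arbitrage-free price vector.

We show that separation holds if and only if every portfolio is described by a planar set of scales and locations of one fixed family of scalar distributions, and these sets satisfy a tangency condition. The common fund then maximizes a worst-case Sharpe ratio, with scale in place of standard deviation. When moments of all orders are bounded, the planar sets can be reduced to single points, and any norm can occur as the scale. No finite number of moments suffices for this reduction. For normal payoffs with mean and covariance in a polytope, separation holds exactly when each portfolio's lowest mean and highest variance occur in the same model.

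## 1 Introduction

Two-fund separation, the property that all investors combine the risk-free asset with one and the same risky portfolio, goes back to Tobin [22] and underlies the capital asset pricing model (CAPM). It can be obtained by restricting preferences, as in Cass and Stiglitz [4], or by restricting distributions. The second route gives a conclusion valid for every risk-averse investor. Ross [20] characterized the distributions for which it works, and Chamberlain [5] and Owen and Rabinovitch [16] established the role of the elliptical laws. Further separating families are studied in [1, 7].

Investors seldom know the distribution. Following Gilboa and Schmeidler [9], they can instead be given a set of priors and assumed to plan against the worst one. Kim and Boyd [11] showed that separation survives when utility is quadratic and the mean and covariance range over a convex set. In their analysis each portfolio has a *set* of risk-return pairs, and the common fund maximizes the worst-case Sharpe ratio (SR). They asked which worst-case utility problems have the separation property, and what it implies for equilibrium prices.

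Most related results restrict preferences. Examples are homothetic or power utility [23, 3], dynamic mean-variance criteria [17], and smooth ambiguity preferences of exponential or mean-variance type [10, 14]. Other results exploit a particular uncertainty model, such as ellipsoids for the mean [8], symmetry [2], known moments [18], or a Gelbrich ball of moments [15]. These are sufficient conditions, or analyses within a parametric class. We know of no characterization of the sets of priors under which all risk-averse investors separate.

In this paper we give one, for separation at all arbitrage-free prices, assuming uniform integrability and nondegeneracy. It has three parts.

- Separation holds exactly when the model can be written in terms of risk-return sets with a tangency property (Proposition 1). The worst-case SR rule of [11], with a suitable notion of scale, is therefore the only form that separation can take.
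- If moments of all orders are bounded, separation holds exactly when the portfolios form a location-scale family of *sets* of laws (Proposition 2). This is the counterpart of ellipticity. It yields an explicit criterion for normal payoffs (Proposition 3).
- With heavier tails there are separating models that are not location-scale, and they exist with any finite number of bounded moments (Proposition 4).

Ross's argument rests on first-order conditions that are linear in the utility function. Here the worst prior changes with the utility, and that linearity is lost. We use instead the duality between prices and demand, together with a revealed-preference inequality that lets us move least favorable distributions from one portfolio to another.

Section 2 sets up the problem, and Section 3 states the characterization. Section 4 applies it to three families of models, and Section 5 concludes. The proofs are in the appendix.

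## 2 Two-fund separation with multiple priors

### 2.1 Payoffs and prices

There are $n\ge2$ risky assets and a risk-free asset, which we use as numeraire. The risky payoffs form a random vector $X\in\mathbf R^n$ whose law lies in a nonempty set $\mathcal P$. At the price vector $p$, the portfolio $x\in\mathbf R^n$ has excess payoff $x^T(X-p)$. We write
$$\mathcal E F=\inf_{P\in\mathcal P}\mathbf E_PF,\qquad m(x)=\mathcal E\,x^TX,\qquad a(x)=\inf_{P\in\mathcal P}\operatorname{ess\,inf}_P\,x^TX .$$
Thus $m(x)$ is the worst-case mean payoff, and $a(x)\ge-\infty$ is the lowest possible payoff. Throughout we assume the following.

- **(A1)** $\sup_{P\in\mathcal P}\mathbf E_P\big[\|X\|\,1_{\|X\|>L}\big]\to0$ as $L\to\infty$.
- **(A2)** $a(x)<m(x)$ for every $x\ne0$.

By (A1), the weakly closed convex hull of $\mathcal P$ is compact, and $P\mapsto \mathbf E_PF(X)$ is continuous on it for Lipschitz $F$. Passing to this hull changes none of the quantities we use, so in the proofs $\mathcal P$ is convex and compact.

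We call the prices in
$$\Pi=\{p\mid x^Tp>a(x)\text{ for all }x\neq0\}$$
*arbitrage-free*. The set $\Pi$ is the interior of the closed convex hull of the supports of the priors. By (A2), it contains the compact convex set $\mathcal M$ generated by their means. At prices in $\mathcal M$, holding no risky assets is optimal.

### 2.2 Investors and separation

Let $\mathcal F$ be the class of utility functions $u:\mathbf R\to\mathbf R$ that are strictly increasing, strictly concave, continuously differentiable, Lipschitz and bounded above. The class is closed under positive combinations and increasing affine changes of variable, so initial wealth can be absorbed into $u$. An investor solves
$$\text{maximize}\quad \mathcal E\,u\big(x^T(X-p)\big),\qquad x\in\mathbf R^n. \tag{1}$$

We say that $\mathcal P$ **separates** if for every $p\in\Pi$ there is a fund $w\in\mathbf R^n$ such that, for every $u\in\mathcal F$, a nonnegative multiple of $w$ solves (1).

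The regularity required of $\mathcal F$ is only a convenience. A fund that serves $\mathcal F$ also achieves the supremum in (1) for every concave, nondecreasing, upper semicontinuous $u:\mathbf R\to[-\infty,\infty)$; see Appendix A.7.

## 3 The separating models

### 3.1 Risk-return representations

Let $\mathcal Z$ be a nonempty set of integrable laws on $\mathbf R$. We write $Z\in\mathcal Z$ for a random variable with such a law. The set induces preferences over scale $\sigma\ge0$ and location $r$:
$$V_u(\sigma,r)=\inf_{Z\in\mathcal Z}\mathbf E\,u(r+\sigma Z).$$
A *risk-return representation* of $\mathcal P$ consists of one such $\mathcal Z$ and sets $\mathcal R(x)\subset(0,\infty)\times\mathbf R$ for which
$$\mathcal E\,u(x^TX)=\inf_{(\sigma,r)\in\mathcal R(x)}V_u(\sigma,r)\qquad\text{for all }x\neq0,\ u\in\mathcal F. \tag{2}$$
For normal priors with uncertain $(\mu,\Sigma)$, we can take $\mathcal Z=\{\mathcal N(0,1)\}$, and $\mathcal R(x)$ is then the risk-return set of [11].

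The *worst-case SR* of the portfolio $x$ at cost $q$ is
$$S_{\rm wc}(x,q)=\inf_{(\sigma,r)\in\mathcal R(x)}\frac{r-q}{\sigma}.$$

The representation has the **tangency property** if, whenever $a(x)<q<m(x)$, this infimum is attained at a point $(\bar\sigma,\bar r)\in\mathcal R(x)$ satisfying the following condition. If $u\in\mathcal F$ and $(\bar\sigma,\bar r)$ maximizes $V_u$ on the half-line $r=q+S_{\rm wc}(x,q)\sigma$, $\sigma\ge0$, then $(\bar\sigma,\bar r)$ minimizes $V_u$ on $\mathcal R(x)$.

Geometrically, an indifference curve that touches the lower boundary of a risk-return set in this way must stay below the whole set.

**Proposition 1 (General characterization).** *Assume (A1) and (A2). Then $\mathcal P$ separates if and only if it has a risk-return representation with the tangency property.*

*In that case, let $p\in\Pi\setminus\mathcal M$. For every $u\in\mathcal F$, the positive multiples of the solutions of (1) are exactly the solutions of*
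$$\text{maximize}\quad S_{\rm wc}(x,x^Tp)\qquad\text{subject to}\quad m(x)>x^Tp. \tag{3}$$

The substance of the proposition is the necessity part. The set $\mathcal P$ is not assumed to have parameters, symmetry or finite variances. Separation alone produces a single family $\mathcal Z$ shared by all portfolios, and a ratio that all investors maximize. The proof, in Appendices A.2–A.5, constructs $\mathcal Z$ from the least favorable distributions of all investors at all prices.

### 3.2 Light tails

We call $\mathcal P$ a *location-scale model* if it has a representation in which each $\mathcal R(x)$ is a single point $(s(x),m(x))$. That is,
$$\mathcal E\,u(x^TX)=\inf_{Z\in\mathcal Z}\mathbf E\,u\big(m(x)+s(x)Z\big)\qquad\text{for all }x\ne0,\ u\in\mathcal F. \tag{4}$$
This is a multiple-prior version of the condition of Meyer [13]. The tangency property is then automatic, so such models separate.

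**Proposition 2 (Light tails).** *Assume (A2), and that $\sup_{P\in\mathcal P}\mathbf E_P\|X\|^k<\infty$ for every $k\ge1$. Then $\mathcal P$ separates if and only if it is a location-scale model. At $p\in\Pi\setminus\mathcal M$, the common fund maximizes $(m(x)-x^Tp)/s(x)$.*

The proof is in Appendix A.6. For a single prior, (4) says that all standardized projections of $X$ have the same law, and we recover the elliptical distributions.

With several priors, the scale need not be Euclidean. Take a compact convex set $\mathcal M$, any norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, and any nonempty set $\mathcal Z$ of nondegenerate symmetric laws on $[-1,1]$. Let $\mathcal P$ consist of the laws of $\mu+Zy$ with $\mu\in\mathcal M$, $\|y\|_*\le1$ and $Z\in\mathcal Z$. Since $\mathbf Eu(r+cZ)$ is even and concave in $c$, (4) holds with $s(x)=\|x\|$.

### 3.3 Equilibrium

Suppose that finitely many investors in $\mathcal F$ share a separating set $\mathcal P$, and that at $p\in\Pi\setminus\mathcal M$ their demands add up to the market portfolio $x_{\rm M}$. The solutions of (3) form a convex cone, since they are the positive multiples of the convex solution set of (1). Hence $x_{\rm M}$ solves (3).

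In the setting of Proposition 2, suppose also that $m$ and $s$ are differentiable at $x_{\rm M}$. Put $\mu^\star=\nabla m(x_{\rm M})$ and $\beta=\nabla s(x_{\rm M})/s(x_{\rm M})$. If $\mu$ is the true mean payoff, the optimality condition for (3) gives
$$\mu-p=\beta\,x_{\rm M}^T(\mu^\star-p)+(\mu-\mu^\star).$$
The first term is a risk premium and the second is an uncertainty premium, a decomposition of the kind proposed in [12]. Under these assumptions, it holds for every separating model.

## 4 Examples

### 4.1 Normal payoffs

**Proposition 3.** *Let $\mathcal P$ consist of the laws $\mathcal N(\mu,\Sigma)$ with $(\mu,\Sigma)$ in a compact convex set $\mathcal U$, where every $\Sigma$ is positive definite.*

*(i) $\mathcal P$ separates if and only if there are functions $s>0$ and $\kappa$ such that*
$$\min_{(\mu,\Sigma)\in\mathcal U}\Big(x^T\mu-\frac\gamma2x^T\Sigma x\Big)=m(x)-s(x)\,\kappa\big(\gamma s(x)\big)\qquad\text{for all }x\ne0,\ \gamma>0. \tag{5}$$

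*(ii) If $\mathcal U$ is a polytope, $\mathcal P$ separates if and only if, for every $x$, one element of $\mathcal U$ both minimizes $x^T\mu$ and maximizes $x^T\Sigma x$.*

The proof is in Appendix A.8. Every product of a set of means and a set of covariances satisfies (5), with $\kappa(\gamma)=\gamma/2$.

In contrast, the segment between two models with $\mu_1\ne\mu_2$ and $\Sigma_1\ne\Sigma_2$ *never* separates. Indeed, we can choose $x$ so that $x^T(\mu_2-\mu_1)$ and $x^T(\Sigma_2-\Sigma_1)x$ are nonzero and have the same sign. For such a set the quadratic investors of [11] share a fund, but at some prices no fund serves all risk-averse investors.

### 4.2 Student payoffs

**Proposition 4.** *Let $k>2$, and let $\Sigma_0\succeq kI$ not be a multiple of $I$. Let $\mathcal P$ consist of the multivariate Student laws with $k$ degrees of freedom whose location $\mu$ and scatter matrix $\Sigma$ satisfy*
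$$\Sigma_0\preceq\Sigma\preceq\Sigma_0+I-k\mu\mu^T.$$
*Then $\mathcal P$ separates, but it is not a location-scale model.*

The proof is in Appendix A.9. All moments of order below $k$ are bounded here, and $k$ can be arbitrarily large. The assumption of Proposition 2 therefore cannot be replaced by any single moment bound.

### 4.3 Moment information

Let $\mathcal B$ be a compact convex set of pairs $(\mu,\Gamma)$ with $\Sigma=\Gamma-\mu\mu^T\succ0$. Let $\mathcal P$ contain every law with $\mathbf EX=\mu$ and $\mathbf EXX^T\preceq\Gamma$ for some $(\mu,\Gamma)\in\mathcal B$. This set, of the type used in [6], is convex and compact.

Let $\mathcal Z$ consist of all laws with mean zero and variance at most one. The possible laws of $x^TX$ are exactly those of $x^T\mu+(x^T\Sigma x)^{1/2}Z$. To obtain each of them, take $X=\mu+Z\,\Sigma x/(x^T\Sigma x)^{1/2}$; this is a form of Popescu's projection property [18]. For $q<m(x)$, the minimax theorem [21] then gives
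$$\sup_{t\ge0}\mathcal E\,u\big(t(x^TX-q)\big)=\inf_{Z\in\mathcal Z}\ \sup_{t\ge0}\mathbf E\,u\big(t(S_{\rm wc}(x,q)+Z)\big).$$
The right side is nondecreasing in $S_{\rm wc}$, so $\mathcal P$ separates. Here the scale is the standard deviation, and the common fund is the robust tangency portfolio of [11].

## 5 Conclusions

Under (A1) and (A2), two-fund separation at all prices holds for all risk-averse worst-case investors exactly when the priors admit a risk-return representation with the tangency property. With all moments bounded, the model must be location-scale. With power tails it need not be.

Our results concern one period, unconstrained trading and a common set of priors. Unlike Ross's theorem, they do not characterize separation at a single price vector, since the proofs compare different prices. That question, and separation with several risky funds, are not settled here.

## A Proofs

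### A.1 Preliminaries

We write $y_-=\max(-y,0)$, and fix $u_0\in\mathcal F$ with $u_0(0)=0$ and $u_0'(0)=1$. The following facts hold for every $u\in\mathcal F$.

**(a)** The infimum in $\mathcal Eu(c+x^TX)$ is attained. This function of $(c,x)$ is concave and Lipschitz. In $c$, it increases strictly from $-\infty$ to $\sup u$.

**(b)** For $p\in\Pi$, $\mathcal Eu(c+x^T(X-p))\to-\infty$ as $\|x\|\to\infty$. Indeed, $u(y)\le\sup u-u'(0)y_-$, and $\max_P\mathbf E_P(x^T(X-p))_-$ is continuous, positively homogeneous, and positive for $x\neq0$. In the same way, $\mathcal Eu(c+t(x^TX-q))\to-\infty$ as $t\to\infty$ when $q>a(x)$.

**(c)** By (A1), the function $t\mapsto\mathcal Eu(c+t(x^TX-q))$ has right derivative $u'(c)(m(x)-q)$ at $0$. If $q<m(x)$, it is strictly concave, because no prior makes $x^TX$ equal to $q$ almost surely. So for $a(x)<q<m(x)$ it has a unique maximizer on $t\ge0$, which is positive.

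Let $\psi(y)=(1+y_-^2)^{1/2}-1$. This function is convex, nonincreasing, Lipschitz and $C^1$. It is positive for $y<0$, and
$$(y+1)_-\le\psi(y)\le y_-. \tag{6}$$
Subtracting a positive multiple of a translate of $\psi$ preserves $\mathcal F$.

**Lemma 1.** *Let $x\neq0$, with $a(x)$ finite. If an integrable random variable $W$ satisfies $\sup_{t\ge0}\mathbf Eu(tW)\ge\mathcal Eu(x^TX-a(x))$ for all $u\in\mathcal F$, then $W\ge0$ almost surely.*

*Proof.* Take $u=u_0-K\psi$. The right side equals $\mathcal Eu_0(x^TX-a(x))$, which does not depend on $K$ and is positive by (a) and (A2). For any $\delta>0$, the left side is at most
$$\max\{\delta\,\mathbf E|W|,\ \sup u_0-K\,\mathbf E\psi(\delta W)\}.$$
If $W<0$ with positive probability, we get a contradiction by taking $\delta$ small and then $K$ large. ∎

For $u\in\mathcal F$ with $\sup u>0$, define the reservation price $\pi_u(x)$ by
$$\mathcal E\,u\big(x^TX-\pi_u(x)\big)=0.$$
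By (a), $\pi_u$ is finite and concave.

**Lemma 2.** *For $f\in\mathcal F$ and $x\ne0$,*
$$\mathcal Ef(x^TX)=\inf_{a(x)<q<m(x)}\ \max_{t\ge0}\ \mathcal Ef\big(q+t(x^TX-q)\big).$$

*Proof.* Taking $t=1$ gives "$\le$". For the converse, subtract a constant from $f$ so that $\mathcal Ef(x^TX)=0$, that is, $\pi_f(x)=0$. Let $q$ be a supergradient of $t\mapsto\pi_f(tx)$ at $1$. Then $\pi_f(tx)\le(t-1)q$, so
$$\mathcal Ef\big(q+t(x^TX-q)\big)\le0\qquad\text{for all }t\ge0.$$
If $a(x)<q<m(x)$, we are done. The case $q\le a(x)$ is impossible, since by (A2) the left side would then increase strictly in $t$.

If $q\ge m(x)$, taking $t=0$ gives $f(m(x))\le0$. Let $q'\uparrow m(x)$. By (b), the maximizers $t'$ at $q'$ stay bounded. By Jensen's inequality, the maxima are at most $f(q'+t'(m(x)-q'))$, which tends to $f(m(x))\le0$. ∎

### A.2 Sufficiency in Proposition 1

Suppose we have a representation with the tangency property, and put $\Psi_u(S)=\sup_{\sigma\ge0}V_u(\sigma,S\sigma)$. We claim that for $a(x)<q<m(x)$,
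$$\max_{t\ge0}\mathcal Eu\big(t(x^TX-q)\big)=\Psi_u\big(S_{\rm wc}(x,q)\big). \tag{7}$$

Let $S=S_{\rm wc}(x,q)$, and let $(\bar\sigma,\bar r)$ be the point given by the tangency property. By (2),
$$V_u(t\bar\sigma,\,c+tS\bar\sigma)\ge\mathcal Eu\big(c+t(x^TX-q)\big),\qquad t\ge0,\ c\in\mathbf R. \tag{8}$$
This gives "$\le$" in (7). With (c), it also shows that the concave, upper semicontinuous function $\sigma\mapsto V_u(\sigma,S\sigma)$ is finite and somewhere exceeds $u(0)$.

Some $Z\in\mathcal Z$ falls below $-S$ with positive probability. Otherwise $r+\sigma Z\ge q$ for all $Z\in\mathcal Z$ and $(\sigma,r)\in\mathcal R(x)$, and (2) would contradict (b). Hence $V_u(\sigma,S\sigma)\to-\infty$ as $\sigma\to\infty$, and there is a maximizer $\sigma^\star>0$.

Apply the tangency property to $f(y)=u(\sigma^\star(y-q)/\bar\sigma)$. We obtain $\mathcal Ef(x^TX)=V_f(\bar\sigma,\bar r)=\Psi_u(S)$, which proves (7).

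The function $r\mapsto V_u(\sigma^\star,r)$ is concave, nondecreasing and less than $\sup u$. By (8), it is finite and tends to $\sup u$. It is therefore strictly increasing, and $\Psi_u(S')>\Psi_u(S)$ for all $S'>S$.

Now let $p\in\Pi\setminus\mathcal M$. By (b) and (c), problem (1) has a solution, with value above $u(0)$. Portfolios with $m(x)\le x^Tp$ give at most $u(0)$. By (7) and the strict monotonicity just shown, the positive multiples of the solutions of (1) are the solutions of (3), which do not depend on $u$. For $p\in\mathcal M$, the zero portfolio is optimal for everyone. Thus $\mathcal P$ separates, and the second assertion of Proposition 1 holds.

### A.3 A common ranking of prices

From here through Appendix A.6, we assume that $\mathcal P$ separates. The next lemma matches the prices of different portfolios so that every investor finds them equally attractive.

**Lemma 3.** *There are an interval $\mathcal I=(0,\bar\lambda)$, with $\bar\lambda\le\infty$, and convex $C^1$ bijections $q_x:\mathcal I\to(a(x),m(x))$, $x\ne0$, with the following properties. The function $b_x=-q_x'$ is positive, and $q_{\beta x}=\beta q_x$ for $\beta>0$. With*
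$$Y_{x,\lambda}=\frac{x^TX-q_x(\lambda)}{b_x(\lambda)},$$
*for each $u\in\mathcal F$ the problem $\max_{\tau\ge0}\mathcal Eu(\tau Y_{x,\lambda})$ has a value $J_\lambda(u)>u(0)$ and a unique maximizer $\tau_\lambda(u)>0$, neither of which depends on $x$.*

*Proof. Step 1: conjugates.* For $u\in\mathcal F$ with $\sup u>0$, define the closed convex function
$$C_u(p)=\sup_x\big(\pi_u(x)-x^Tp\big).$$
Note that $\pi_u(x)-x^Tp\ge c$ if and only if $\mathcal Eu(x^T(X-p)-c)\ge0$, and likewise for strict inequalities. By (b), the supremum is attained for $p\in\Pi$, and its maximizers are the solutions of (1) for the utility $u(\cdot-C_u(p))$. By Jensen's inequality and (c), $C_u=\pi_u(0)$ on $\mathcal M$ and $C_u>\pi_u(0)$ elsewhere.

A vector $x$ is a maximizer if and only if $-x\in\partial C_u(p)$ [19, Theorem 23.5]. So if $w(p)$ is the common fund at $p\in\Pi\setminus\mathcal M$, then for every such $u$,
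$$-t\,w(p)\in\partial C_u(p)\quad\text{for some }t>0. \tag{9}$$

*Step 2: level sets.* Let $\mathcal K_\lambda=\{C_{u_0}\le\lambda\}$. These convex sets are compact, because $C_{u_0}(p)-\|p\|_2$ is bounded below, and they decrease to $\mathcal M$ as $\lambda\downarrow0$. Hence
$$\bar\lambda=\sup\{\lambda\mid\mathcal K_\lambda\subset\Pi\}>0.$$
For $\lambda\in\mathcal I$, the interior of $\mathcal K_\lambda$ contains $\mathcal M$, and $C_{u_0}=\lambda$ on its boundary.

Since $n\ge2$, any two boundary points are joined by a Lipschitz path $p(\cdot)$ in the boundary. Both $C_{u_0}\circ p$ and $C_u\circ p$ are Lipschitz. At almost every time, the subgradient inequality and (9) show that their derivatives are negative multiples of the same number $w(p)^T\dot p$. The first derivative is zero, so the second is too. Thus $C_u$ has a constant value $c_u(\lambda)$ on the boundary of $\mathcal K_\lambda$. As $C_u$ is convex and is smaller on $\mathcal M$,
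$$\mathcal K_\lambda=\{C_u\le c_u(\lambda)\}.$$

*Step 3: single portfolios.* Put $q_x(\lambda)=\min_{p\in\mathcal K_\lambda}x^Tp$, which lies in $(a(x),m(x))$, and let $p$ attain the minimum. The normal cone to $\{C_u\le c_u(\lambda)\}$ at $p$ is generated by $\partial C_u(p)$ [19, Corollary 23.7.1]. Hence a positive multiple of $x$ attains $C_u(p)$, and
$$C_{u,x}(q_x(\lambda))=c_u(\lambda),\qquad\text{where}\quad C_{u,x}(q)=\max_{t\ge0}\big(\pi_u(tx)-tq\big). \tag{10}$$

For $a(x)<q<m(x)$, the last maximum has a unique maximizer $t>0$, by (c). So $C_{u,x}$ is convex and $C^1$ on this interval, with derivative $-t$. Since $c_{u_0}(\lambda)=\lambda$, the function $q_x$ is the inverse of $C_{u_0,x}$ on $\mathcal I$. It is therefore convex and $C^1$, with $b_x>0$. Differentiating (10) gives
$$t\,b_x(\lambda)=c_u'(\lambda).$$

Given any $u\in\mathcal F$ and $\lambda\in\mathcal I$, subtract a constant from $u$ so that $\max_\tau\mathcal Eu(\tau Y_{x,\lambda})=0$ for one $x$. Then $\sup u>0$ and $c_u(\lambda)=0$. By (10), the maximum is $0$ for every $x$, and the maximizer is $\tau=c_u'(\lambda)$ for every $x$. The inequalities $J_\lambda(u)>u(0)$ and $\tau_\lambda(u)>0$ follow from (c).

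*Step 4: the range of $q_x$.* We have $q_x(0+)=m(x)$. If $\bar\lambda=\infty$, the sets $\mathcal K_\lambda$ exhaust $\Pi$, so $q_x\downarrow a(x)$.

If $\bar\lambda<\infty$, the compact sets $\mathcal K_\lambda\setminus\Pi$, $\lambda>\bar\lambda$, are nonempty and nested, so some $\bar p\in\mathcal K_{\bar\lambda}$ lies outside $\Pi$. Choose $x_0\neq0$ with $x_0^T\bar p\le a(x_0)$; in particular, $a(x_0)$ is finite. For $\mu\in\mathcal M$, the point $\mu+(\lambda/\bar\lambda)(\bar p-\mu)$ lies in $\mathcal K_\lambda$. Hence $q_{x_0}(\lambda)\downarrow a(x_0)$ as $\lambda\uparrow\bar\lambda$.

For any $x\neq0$, let $\bar q=q_x(\bar\lambda-)$, which is finite. For each $P\in\mathcal P$ and $u\in\mathcal F$,
$$\sup_{t\ge0}\mathbf E_Pu\big(t(x^TX-\bar q)\big)\ge J_\lambda(u)\ge\mathcal Eu\big(x_0^TX-q_{x_0}(\lambda)\big).$$
Let $\lambda\uparrow\bar\lambda$ and apply Lemma 1. We find that $x^TX\ge\bar q$ under every prior, so $\bar q=a(x)$. ∎

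Lemma 2 now takes the form
$$\mathcal Ef(x^TX)=\inf_{\lambda\in\mathcal I}J_\lambda\big(f(q_x(\lambda)+\cdot)\big). \tag{11}$$

### A.4 Least favorable laws

Fix $x$, $\lambda$ and $u$. The function $\mathbf E_Pu(\tau Y_{x,\lambda})$ is continuous, affine in $P$ and concave in $\tau$, and $\mathcal P$ is compact and convex. By the minimax theorem [21], there is a prior under which the law $\nu$ of $Y=Y_{x,\lambda}$ satisfies
$$\sup_{\tau\ge0}\mathbf E_\nu u(\tau Y)=J_\lambda(u).$$
We call $\nu$ *least favorable for $u$ at $\lambda$*. The supremum is attained at $\tau_\lambda(u)$, and only there, by strict concavity.

Let $\mathcal L_\lambda$ be the set of all laws obtained in this way, as $x$ and $u$ vary. A law that is least favorable for $u$ is also least favorable for $u(\beta\,\cdot)$, $\beta>0$. So we can give $\tau_\lambda(u)$ any positive value by rescaling.

**Lemma 4.** *If $\nu\in\mathcal L_\lambda$, then $\mathbf E_\nu g(Y)\ge\mathcal Eg(Y_{x,\lambda})$ for every $g\in\mathcal F$ and every $x\ne0$.*

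*Proof.* Let $\nu$ be least favorable for $u$, with $\tau_\lambda(u)=1$. For small $\epsilon>0$, the concave function $t\mapsto\mathbf E_\nu(u+\epsilon g)(tY)$ has a maximizer $t_\epsilon$, and $t_\epsilon\to1$. We have
$$J_\lambda(u)+\epsilon\,\mathbf E_\nu g(t_\epsilon Y)\ \ge\ \mathbf E_\nu(u+\epsilon g)(t_\epsilon Y)\ \ge\ J_\lambda(u+\epsilon g)\ \ge\ J_\lambda(u)+\epsilon\,\mathcal Eg(Y_{x,\lambda}).$$
In the second inequality, $J_\lambda$ is computed with the portfolio from which $\nu$ arose. In the third, it is computed with $x$, taking $\tau=1$. Cancel $J_\lambda(u)$, divide by $\epsilon$, and let $\epsilon\to0$. ∎

For $g\in\mathcal F$ and a triple $z=(\lambda,q,b)\in\mathcal I\times\mathbf R\times(0,\infty)$, define
$$\Phi_g(z)=\inf_{\nu\in\mathcal L_\lambda}\mathbf E_\nu\,g(q+bY),\qquad t_g(z)=\frac{\tau_\lambda(g(q+\cdot))}{b}.$$
Thus $t_g(z)$ is the multiple of the position $bY$ that the investor would choose. The next lemma is the revealed-preference inequality on which the construction rests.

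**Lemma 5.** *Let $z_i=(\lambda_i,\ \alpha+q_x(\lambda_i),\ b_x(\lambda_i))$, $i=0,1$, where $\alpha\in\mathbf R$, $x\neq0$ and $\lambda_0\ne\lambda_1$. Let*
$$T_-=\{t\ge0\mid(\lambda_1-\lambda_0)(t-1)\le0\}.$$
*If $t_g(z_1)\in T_-$, then $t_g(z_0)\in T_-$ and $\Phi_g(z_0)\ge\Phi_g(z_1)$.*

*Proof.* Define $T_+$ by the reverse inequality. Write $z_i=(\lambda_i,q_i,b_i)$, and put
$$W=\alpha+x^TX=q_i+b_iY_{x,\lambda_i},\qquad A_{i,t}\,y=q_i+t(y-q_i).$$
For $f\in\mathcal F$, $t_f(z_i)$ is the unique maximizer of $\mathcal Ef(A_{i,t}W)$. Since $q_x$ is decreasing,
$$A_{1,t}\le A_{0,t}\ \text{ for }t\in T_-,\qquad A_{0,t}\le A_{1,t}\ \text{ for }t\in T_+. \tag{12}$$

Suppose $t_f(z_1)\in T_-$ and $t\in T_+$. Then $1$ lies between them, so (12) and concavity give
$$\mathcal Ef(A_{0,t}W)\le\mathcal Ef(A_{1,t}W)\le\mathcal Ef(W).$$
Hence no $t\in T_+\setminus\{1\}$ is the unique maximizer at $z_0$, and $t_f(z_0)\in T_-$. This proves the first assertion. Symmetrically, $t_f(z_0)\in T_+$ implies $t_f(z_1)\in T_+$.

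Now let $\nu_0\in\mathcal L_{\lambda_0}$, and put $W_0=q_0+b_0Y$ with $Y\sim\nu_0$. Choose $f\in\mathcal F$ so that $\nu_0$ is least favorable for $f(q_0+\cdot)$ and $t_f(z_0)=1$. Then
$$\mathbf Ef(A_{0,t}W_0)\le\mathcal Ef(W)\qquad\text{for all }t\ge0. \tag{13}$$

Let $f_\theta=(1-\theta)f+\theta g$ and $t(\theta)=t_{f_\theta}(z_1)$. The function $t(\cdot)$ is continuous, being the unique maximizer of a concave function that depends continuously on $\theta$. Also, $t(0)\in T_+$ and $t(1)\in T_-$.

It follows that there are $\theta\in(0,1]$ for which $t(\theta)$ lies in $T_-$ and is arbitrarily close to $1$. Indeed, take the largest $\theta$ with $t(\theta)=1$ if it is positive, and take $\theta$ small otherwise.

For such a $\theta$, write $t=t(\theta)$. Let $W_1=q_1+b_1Y$, where the law of $Y$ is least favorable for $f_\theta(q_1+\cdot)$ at $\lambda_1$. Then
$$\begin{aligned}(1-\theta)\,\mathcal Ef(W)+\theta\,\mathbf Eg(W_1)&\le\mathbf Ef_\theta(W_1)\\&\le\mathcal Ef_\theta(A_{1,t}W)\\&\le\mathbf Ef_\theta(A_{1,t}W_0)\\&\le(1-\theta)\,\mathcal Ef(W)+\theta\,\mathbf Eg(A_{1,t}W_0).\end{aligned}$$
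The first and third inequalities are Lemma 4. The second is the least favorable property, and the fourth follows from (12) and (13).

Since $\theta>0$, we get $\Phi_g(z_1)\le\mathbf Eg(A_{1,t}W_0)$. Let $t\to1$, and take the infimum over $\nu_0$. ∎

### A.5 Necessity in Proposition 1

*Step 1: splicing portfolios.* A *splice* on a compact subinterval of $\mathcal I$ is a continuous function $b$ that agrees with some $b_x$ on each piece of a finite partition. Splices are positive and nonincreasing. Their restrictions and positive multiples are splices, and splices on adjacent intervals can be joined after rescaling.

Let $b$ be a splice on the interval with endpoints $\lambda_0,\lambda_1$, in either order. We claim that for $\nu\in\mathcal L_{\lambda_0}$ and $u\in\mathcal F$,
$$\mathbf E_\nu\,u\left(\frac{\tau_{\lambda_1}(u)}{b(\lambda_1)}\Big(b(\lambda_0)Y+\int_{\lambda_0}^{\lambda_1}b\Big)\right)\ge J_{\lambda_1}(u). \tag{14}$$

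To see this, let $q$ be a primitive of $-b$, and put $z(\lambda)=(\lambda,q(\lambda),b(\lambda))$. On each piece, $q=\alpha+q_x$ for a constant $\alpha$. Define
$$g(y)=u\big(\tau_{\lambda_1}(u)\,(y-q(\lambda_1))/b(\lambda_1)\big).$$
Then $t_g(z(\lambda_1))=1$, and $\Phi_g(z(\lambda_1))\ge J_{\lambda_1}(u)$ by Lemma 4. Apply Lemma 5 to the pieces in turn, moving from $\lambda_1$ to $\lambda_0$. The set $T_-$ is the same at every step, so we obtain $\Phi_g(z(\lambda_0))\ge\Phi_g(z(\lambda_1))$. This gives (14).

Since $J_{\lambda_1}(u)>u(0)$, Jensen's inequality and (14) imply
$$\int_{\lambda_1}^{\lambda_0}b\ \le\ b(\lambda_0)\,\mathbf E_\nu Y. \tag{15}$$

*Step 2: the fastest decay.* For $\lambda\le\lambda'$, let
$$D(\lambda,\lambda')=\sup_b\ \log\frac{b(\lambda)}{b(\lambda')},$$
where $b$ ranges over the splices on $[\lambda,\lambda']$. This number is finite. Indeed, extend $b$ to $[\lambda/2,\lambda']$ and fix $\nu\in\mathcal L_{\lambda'}$. Then (15) gives $(\lambda/2)\,b(\lambda)\le b(\lambda')\,\mathbf E_\nu Y$.

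Cutting and joining splices shows that $D$ is additive over adjacent intervals. So there is a positive nonincreasing function $b_*$ on $\mathcal I$ with
$$\log\big(b_*(\lambda)/b_*(\lambda')\big)=D(\lambda,\lambda').$$
For every splice $b$, the ratio $b/b_*$ is nondecreasing. If $b$ comes within $\epsilon$ of the supremum on an interval, this ratio varies there by a factor of at most $e^\epsilon$.

Thus $b_*$ is a uniform limit of splices on each compact interval, and (14) and (15) hold for $b_*$. By (15),
$$S(\lambda)=\int_0^\lambda b_*<\infty.$$

*Step 3: the family $\mathcal Z$.* Let $\mathcal Z$ consist of the laws of
$$b_*(\lambda_0)Y-S(\lambda_0),\qquad\lambda_0\in\mathcal I,\quad Y\sim\nu\in\mathcal L_{\lambda_0}.$$
For $u\in\mathcal F$ and $\lambda\in\mathcal I$, put $\sigma^\star=\tau_\lambda(u)/b_*(\lambda)$. Inequality (14) says that
$$\mathbf Eu\big(\sigma^\star(Z+S(\lambda))\big)\ge J_\lambda(u)\qquad\text{for all }Z\in\mathcal Z. \tag{16}$$
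Now take the $Z$ built from a least favorable law for $u$ at $\lambda$. For it, $\mathbf Eu(\sigma(Z+S(\lambda)))\le J_\lambda(u)$ for all $\sigma\ge0$, with equality only at $\sigma^\star$. Therefore
$$\max_{\sigma\ge0}V_u\big(\sigma,S(\lambda)\sigma\big)=J_\lambda(u),\quad\text{attained only at }\sigma^\star. \tag{17}$$

*Step 4: the risk-return sets.* Define
$$\sigma_x=b_x/b_*,\qquad r_x=q_x+\sigma_xS,\qquad\mathcal R(x)=\{(\sigma_x(\lambda),r_x(\lambda))\mid\lambda\in\mathcal I\}.$$
Since $b_x$ is a splice on every compact interval, $\sigma_x$ is nondecreasing. So for all $\lambda,\lambda'\in\mathcal I$,
$$r_x(\lambda')-\sigma_x(\lambda')S(\lambda)-q_x(\lambda)=\int_\lambda^{\lambda'}\big(\sigma_x(\lambda')-\sigma_x(\ell)\big)\,b_*(\ell)\,d\ell\ \ge\ 0. \tag{18}$$
Hence $S_{\rm wc}(x,q_x(\lambda))=S(\lambda)$, and the infimum is attained at $(\sigma_x(\lambda),r_x(\lambda))$.

*Step 5: proof of (2).* Let $f\in\mathcal F$. Build $Z$ from a least favorable law for $f(q_x(\lambda)+\cdot)$ at $\lambda$. Then $r_x(\lambda)+\sigma_x(\lambda)Z=q_x(\lambda)+b_x(\lambda)Y$, so
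$$V_f(\sigma_x(\lambda),r_x(\lambda))\le J_\lambda\big(f(q_x(\lambda)+\cdot)\big).$$
By (11), $\inf_{\mathcal R(x)}V_f\le\mathcal Ef(x^TX)$.

For the reverse inequality, let $W=r+\sigma Z$ with $(\sigma,r)\in\mathcal R(x)$ and $Z\in\mathcal Z$. By (18), $W-q_x(\lambda)\ge\sigma(Z+S(\lambda))$. So (16) gives
$$\sup_{t\ge0}\mathbf Eu\big(t(W-q_x(\lambda))\big)\ge J_\lambda(u)\qquad\text{for all }u\in\mathcal F,\ \lambda\in\mathcal I. \tag{19}$$
Put $q=\mathbf E[f'(W)W]/\mathbf Ef'(W)$. Then $t=1$ maximizes the concave function $\mathbf Ef(q+t(W-q))$. There are three cases.

- If $q=q_x(\lambda)$ for some $\lambda$, then (19) and (11) give $\mathbf Ef(W)\ge J_\lambda(f(q+\cdot))\ge\mathcal Ef(x^TX)$.
- If $q\ge m(x)$, comparison with $t=0$ gives $\mathbf Ef(W)\ge f(q)\ge f(m(x))\ge\mathcal Ef(x^TX)$.
- The case $q\le a(x)$ cannot occur. If $a(x)$ is finite, (19) gives $\sup_{t\ge0}\mathbf Eu(t(W-a(x)))\ge\mathcal Eu(x^TX-q_x(\lambda))$. Letting $\lambda\uparrow\bar\lambda$ and using Lemma 1, we get $W\ge a(x)$. By (19) and $J_\lambda(u)>u(0)$, $W$ is not almost surely equal to $a(x)$. So $q>a(x)$.

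This proves (2).

*Step 6: tangency.* Let $q=q_x(\lambda)$. Suppose that $(\sigma_x(\lambda),r_x(\lambda))$ maximizes $V_f$ on the half-line $r=q+S(\lambda)\sigma$. Applying (17) to $u=f(q+\cdot)$ gives $\tau_\lambda(u)=b_x(\lambda)$. Hence
$$V_f(\sigma_x(\lambda),r_x(\lambda))=J_\lambda(u)=\mathcal Ef(x^TX)=\inf_{\mathcal R(x)}V_f.$$
This is the tangency property, and the proof of Proposition 1 is complete. ∎

### A.6 Proof of Proposition 2

The moment assumption implies (A1). Sufficiency and the description of the fund follow from Proposition 1. For necessity, we show that light tails allow investors whose demand is almost independent of the price.

Fix $x\ne0$, and write $m=m(x)$, $a=a(x)$ and $W=x^TX-m$. Let $0<\delta<1$ and $0<\bar d<m-a$. We first construct $u\in\mathcal F$ with $u(0)=0$, $u(y)\le y$, and
$$\mathcal Eu(W+\delta^2)\ \ge\ 0\ >\ \mathcal Eu\big((1+\delta)W+\delta\bar d\big). \tag{20}$$
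By (c), the function $v(y)=u_0(\epsilon y)/\epsilon$ satisfies $\mathcal Ev(W+\delta^2)\ge\delta^2/2$ for small $\epsilon>0$. Fix such an $\epsilon$. We take $u=v-K\psi(\cdot+L)$, with $K,L>0$ chosen as follows.

*If $a$ is finite,* let $L=m-a$. The penalty term vanishes at $W+\delta^2$ under every prior. At $(1+\delta)W+\delta\bar d$, it has positive expectation under some prior, because $\bar d<L$. So (20) holds for large $K$.

*If $a=-\infty$,* the function $G(z)=\max_P\mathbf E_P(W+z)_-$ is positive and decays faster than every power of $z$. The ratio $G(z)/G((1+\delta/2)z)$ is therefore unbounded as $z\to\infty$, since iterating a bound on it would give a power lower bound for $G$.

Let $L=(1+\delta/2)z$ and $K=\delta^2/(2G(L))$. The first inequality in (20) follows from (6). For large $z$ we have $\delta\bar d+L+1\le(1+\delta)z$, and then (6) gives
$$\mathcal Eu\big((1+\delta)W+\delta\bar d\big)\le\sup v-\frac{\delta^2G(z)}{2G(L)}.$$
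This is negative for suitable $z$, which proves (20).

Now consider the concave function $h(t)=\pi_u(tx)-tm$, $t\ge0$. Since $u(y)\le y$, we have $h\le0$. By (20), $h(1)\ge-\delta^2$ and $h(1+\delta)<-\delta\bar d$. So the slope of $h$ beyond $1+\delta$ is less than $-(\bar d-\delta)$. As $C_{u,x}(m-d)=\max_{t\ge0}(h(t)+td)$, it follows that
$$d-\delta^2\le C_{u,x}(m-d)\le(1+\delta)d\qquad\text{for }0<d\le\bar d-\delta.$$
Letting $\delta\downarrow0$ and $\bar d\uparrow m-a$, we obtain utilities $u_j$, $j\ge1$, with $C_{u_j,x}(q)\to m-q$ on $(a,m)$.

Let $\tilde x$ be another nonzero portfolio, and consider the increasing bijection $\varphi=q_{\tilde x}\circ q_x^{-1}$. By (10), $C_{u_j,x}\circ\varphi^{-1}=C_{u_j,\tilde x}$, which is convex. In the limit, $m-\varphi^{-1}$ is convex, so $\varphi^{-1}$ is concave and $\varphi$ is convex. Exchanging $x$ and $\tilde x$ shows that $\varphi$ is also concave. Thus
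$$\varphi(q)=m(\tilde x)+s(\tilde x)(q-m)\qquad\text{for some }s(\tilde x)>0.$$

Extend $\varphi$ to $\mathbf R$ by this formula. The value $J_\lambda(u)$ is unchanged when the argument of $u$ is rescaled, so (11) gives
$$\mathcal Ef(\tilde x^TX)=\inf_\lambda J_\lambda\big((f\circ\varphi)(q_x(\lambda)+\cdot)\big)=\mathcal Ef\big(m(\tilde x)+s(\tilde x)W\big). \tag{21}$$
This is (4), with $\mathcal Z$ the set of laws of $W$. ∎

### A.7 Other utility functions

Let $u:\mathbf R\to[-\infty,\infty)$ be concave, nondecreasing, upper semicontinuous and nonconstant. We reach $u$ from $\mathcal F$ in three stages. In each, $\mathcal Eu_j(c+x^TX)\to\mathcal Eu(c+x^TX)$ for all $c$ and $x$.

1. If $u$ is Lipschitz and bounded above, let $u_j$ be its convolution with $\mathcal N(0,j^{-2})$, plus $(u_0-\sup u_0)/j$. Then $u_j\in\mathcal F$ and $0\le u-u_j\le\text{const}\cdot(1+|y|)/j$.
2. If $u$ is bounded above, the Lipschitz functions $u_j(y)=\sup_z(u(z)-j|y-z|)$ decrease to $u$. Convergence follows from monotone convergence and an exchange of infima.
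3. In general, take $u_j=\min(u,j)$. Convergence follows from (A1), since $u$ has an affine majorant.

In particular, (21) extends to every such utility.

Now let $w\neq0$ be a common fund at $p\in\Pi\setminus\mathcal M$. The inequality
$$\sup_{t\ge0}\mathcal Eu\big(tw^T(X-p)\big)\ge\mathcal Eu\big(x^T(X-p)\big)$$
passes through stages 1 and 3, because there $u_j\le u$. For stage 2, take any real $\ell$ below the right side. The sets $\{t\ge0\mid\mathcal Eu_j(tw^T(X-p))\ge\ell\}$ are nonempty, nested and, as in (b), compact. A point in their intersection gives utility at least $\ell$ for $u$. For $p\in\mathcal M$, the zero portfolio is optimal by Jensen's inequality.

### A.8 Proof of Proposition 3

*(i)* The assumptions of Proposition 2 hold. If $\mathcal P$ separates, apply (21) to $f(y)=-e^{-\gamma y}$, as Appendix A.7 allows. This gives (5) with $\kappa(\gamma)=\gamma^{-1}\log\sup_P\mathbf E_Pe^{-\gamma W}$.

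Conversely, assume (5), and consider the compact convex sets
$$\mathcal Q_x=\left\{\left(\frac{x^T\Sigma x}{s(x)^2},\ \frac{x^T\mu-m(x)}{s(x)}\right)\ \middle|\ (\mu,\Sigma)\in\mathcal U\right\}.$$
The minimum of $r-\gamma v/2$ over $(v,r)\in\mathcal Q_x$ is $-\kappa(\gamma)$, for every $x$ and every $\gamma>0$. These values determine the closed convex set $\mathcal Q_x+\big((-\infty,0]\times[0,\infty)\big)$, which is therefore independent of $x$.

Expected utility under $\mathcal N(r,v)$ increases in $r$ and decreases in $v$. So its minimum over $\mathcal Q_x$ is also independent of $x$, for every utility in $\mathcal F$. This gives (4), with $\mathcal Z=\{\mathcal N(r,v)\mid(v,r)\in\mathcal Q_{x_0}\}$ for any fixed $x_0\neq0$.

*(ii)* If the stated condition holds, then (5) holds with $s(x)^2=\max_{\mathcal U}x^T\Sigma x$ and $\kappa(\gamma)=\gamma/2$.

Conversely, assume (5). Its left side is a minimum over the finitely many vertices $(\mu_i,\Sigma_i)$, so $-\kappa$ is piecewise affine. For each piece $r-\gamma v/2$ and each $x\neq0$, some vertex satisfies
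$$x^T\mu_i=m(x)+s(x)r,\qquad x^T\Sigma_ix=s(x)^2v.$$
Suppose there are two adjacent pieces, with coefficients $(v_1,r_1)$ and $(v_2,r_2)$. They have different slopes and meet at a positive $\gamma$, so $r_1\ne r_2$. Then every $x$ satisfies
$$(r_1-r_2)^2\,x^T\Sigma_ix=v_1\big(x^T(\mu_i-\mu_j)\big)^2$$
for some pair $(i,j)$. None of these equations is an identity, because $\Sigma_i$ has rank $n\ge2$. Finitely many proper algebraic sets cannot cover $\mathbf R^n$, so we have a contradiction.

Hence there is one piece, and for each $x$ a single vertex attains the minimum in (5) for all $\gamma>0$. Letting $\gamma\to0$ and $\gamma\to\infty$ shows that it minimizes the mean and maximizes the variance. ∎

### A.9 Proof of Proposition 4

Assumptions (A1) and (A2) hold. Let $\mathcal Z$ contain only the standard Student law, with density $\omega(z)\propto(k+z^2)^{-(k+1)/2}$. By scaling, it suffices to consider Euclidean unit vectors $x$. With $c=x^T\Sigma_0x\ge k$, the set of scales and locations of $x^TX$ is
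$$\mathcal R(x)=\{(\sigma,r)\mid\sigma\ge\sqrt c,\ \ \sigma^2+kr^2\le c+1\}.$$
Each of these points is attained, by $\mu=rx$ and $\Sigma=\Sigma_0+(\sigma^2-c)xx^T$. The lower boundary of $\mathcal R(x)$ is the arc $\rho(\sigma)=-((c+1-\sigma^2)/k)^{1/2}$, on which
$$\rho'\ge\sqrt{c/k}\ge1,\qquad\rho''=(1+k\rho'^2)\,\rho'/\sigma. \tag{22}$$

*Curvature of indifference curves.* Fix $u\in\mathcal F$, and write $V=V_u$, with subscripts now denoting partial derivatives. Let $N=-V_\sigma/V_r$ be the slope of the indifference curve at $(\sigma,r)$. Let $\eta$ be the finite positive measure obtained by differentiating $z\mapsto-u'(r+\sigma z)$.

We use the Stein identity for the Student law, $((k+z^2)\omega)'=-(k-1)z\omega$. Integration by parts gives
$$NV_r=\int\frac{k+z^2}{k-1}\,\omega\,d\eta,\qquad -\big(V_{\sigma\sigma}+2NV_{\sigma r}+N^2V_{rr}\big)=\frac1\sigma\int(N+z)^2\,\omega\,d\eta .$$
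The second derivative of the indifference curve is the last expression divided by $V_r$. By the Cauchy–Schwarz inequality, $(N+z)^2\le(1+N^2/k)(k+z^2)$. So this second derivative is at most
$$(k-1)(1+N^2/k)\,N/\sigma.$$
For $N\ge1$, the bound is strictly less than $(1+kN^2)N/\sigma$.

*Tangency.* Put $h(\sigma)=\rho'(\sigma)-N(\sigma,\rho(\sigma))$. By (22) and the bound above, $h'>0$ at every zero of $h$. The derivative of $V$ along the arc is $V_rh$.

For $q<m(x)$, the worst-case SR, say $S$, is attained on the arc. This happens either at an interior point, where $\rho'=S$, or at the left endpoint, where $\rho'\ge S$. If that point maximizes $V$ on the half-line $r=q+S\sigma$, then $N=S$ there.

In the first case $h=0$ at the point, and in the second $h\ge0$. In both cases $h<0$ on the part of the arc to its left and $h>0$ on the part to its right. So the point minimizes $V$ on the arc, and hence on $\mathcal R(x)$, since $V_r>0$. By Proposition 1, $\mathcal P$ separates.

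*No location-scale representation.* The cost at which $x$ has worst-case SR equal to $S>0$ is
$$\hat q_x(S)=\min_{(\sigma,r)\in\mathcal R(x)}(r-S\sigma)=\begin{cases}-k^{-1/2}-S\sqrt c,&S\le\sqrt{c/k},\\[2pt]-\big((c+1)(S^2+1/k)\big)^{1/2},&S\ge\sqrt{c/k}.\end{cases}$$
Suppose (4) held, for any family of scalar laws. Apply (7) and the strict monotonicity of $\Psi_u$ to both representations. It follows that $(m(x)-\hat q_x(S))/s(x)$ does not depend on $x$.

However, $\hat q_x$ is affine exactly up to $S=\sqrt{c/k}$. This threshold varies with the unit vector $x$, because $\Sigma_0$ is not a multiple of $I$. This contradiction completes the proof. ∎
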